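\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Hypothesis}[Theorem]{Hypothesis}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HU}{H^{-1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The stochastic FitzHugh--Nagumo model with nonlinear diffusion: growth thresholds for $H^{-1}$ data and randomized optimal controls}
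\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic FitzHugh--Nagumo equation with diffusion $\Delta\gamma$ on a smooth bounded domain of $\RR^d$. Here $\gamma$ is any increasing homeomorphism of $\RR$ fixing $0$, and the linear multiplicative noise has Lipschitz coefficients. We prove well-posedness for all data in $L^1$, and for all data in $\HU+L^1$ if $\gamma$ grows at least quadratically. When $d\ge3$, or when $\gamma$ has comparable size at $\pm\infty$, this condition is necessary: without it a generic datum in $\HU$ has no strong solution. If $d\ge 2$ and $|\gamma(r)|\asymp|r|^m$ at infinity, every datum in $\HU$ gives an $\HU$-continuous solution exactly when $m>2$ and $m\ge3-\frac4{d+2}$. In the well-posed cases, the tracking problem with bounded controls has an optimal control on every time horizon. This control is defined on an extension of the probability space which leaves the value unchanged.
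\end{abstract}

\section{Introduction}

The object of this paper is the equation
\begin{equation}\label{FHN}
\begin{cases}
dX=\big[\Delta\gamma(X)-G(X)-fX+F\big]dt+X\,dW &\text{in }(0,T)\times\OO,\\
X(0)=x &\text{in }\OO,\\
\gamma(X)=0&\text{on }(0,T)\times\partial\OO,
\end{cases}
\end{equation}
where $\OO\subset\RR^d$, $d\ge1$, is a smooth bounded domain, $X$ is the membrane potential and $G(r)=r(r-a)(r-1)$ is the ionic current. The choice $\gamma(r)=r$ gives the scalar FitzHugh--Nagumo (FHN) model of a nerve axon \cite{FH,Nag}, with a random perturbation.

Cordoni and Di Persio \cite{CDP} studied \eqref{FHN} for $d=2,3$ and $\gamma$ continuous and strongly monotone. Their Theorem 2.1 asserts that there is a unique solution with continuous paths in $\HU$, and their Theorem 3.1 that an optimal control exists for small $T$. The problem is posed there for $x\in\HU$, the natural space for $\Delta\gamma$. However, the proof by rescaling uses $x\in L^\infty$, $\gamma(x)\in H^1_0$, and bounds on $\nabla W$ and $\Delta W$. It therefore leaves open whether the cubic term is compatible with a general datum in $\HU$.

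Without reaction, such data are covered by monotonicity methods, see \cite{BDPR,BDPR3}, and there is an $L^1$ theory, see \cite{DGT}. The recent preprint \cite{AC} combines the porous medium operator with reactions of Allen--Cahn type. As noted in \cite[Remark 1.9]{AC}, the theory of \cite{RSZ} gives probabilistically weak solutions for all data in $\HU$ in the exceptional case of a lower order reaction, dominated by the diffusion. For deterministic equations with absorption much is known about measure data, see \cite{BF,BP,CV,BVN}, but a typical element of $\HU$ is not a measure. For linear diffusion, norm inflation in spaces of negative regularity is proved in \cite{COW}.

We show that the answer is decided by the condition
\begin{equation}\label{Q}\tag{Q}
\liminf_{|r|\to\infty}\frac{|\gamma(r)|}{r^2}>0 .
\end{equation}
Under Hypothesis \ref{HYP} below, which allows degenerate and singular $\gamma$ with no upper bound on the growth, \eqref{Q} implies that \eqref{FHN} is well posed on all of $\HU+L^1$. If \eqref{Q} fails, the data in $\HU$ which admit a strong solution form a meagre set; for $d\le2$ this converse uses a mild symmetry of $\gamma$. A second threshold decides whether the solution stays bounded in $\HU$. For $d\ge2$ and $|\gamma(r)|\asymp|r|^m$ at infinity, the classification is complete. With $m_d:=3-\frac4{d+2}$, so that $m_2=2$ and $m_3=\frac{11}5$, it reads as follows.
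\begin{itemize}
\item If $m<2$, a generic $x\in\HU$ has no distributional solution.
\item If $m=2$ or $2<m<m_d$, every $x\in\HU$ has a unique strong solution, but for generic $x$ it is almost surely unbounded in $\HU$ as $t\to0$.
\item If $m>2$ and $m\ge m_d$, every $x\in\HU$ has a unique strong solution, and its paths are continuous in $\HU$.
\end{itemize}
In particular, for linear diffusion the statement of \cite[Theorem 2.1]{CDP} cannot hold for every $x\in\HU$. The exponent $m_d$ is the one for which $\HU$ is scaling critical, so for $d\ge3$ well-posedness extends into the supercritical range. To our knowledge these thresholds are new even for $W=0$.

The starting observation is that the $\HU$ energy of the equation without reaction controls $\iint Z\gamma(Z)$. Under \eqref{Q} this bounds the $L^1$ norm of $G(Z)$, and in $L^1$ the reaction is quasi-accretive. So we measure the datum in $\HU$ and the effect of the reaction in $L^1$. Several tools are borrowed. Comparison with the reaction-free flow is classical for measure data \cite{BF,BP}. The smoothing argument in Lemma \ref{L:reg} is adapted from \cite{BDPR3}, and weighted $L^1$ estimates are used in \cite{DGT}. The proof of Theorem \ref{T:paths}(b) uses the ODE regime of \cite{CCT} and a transfer from high to low frequencies, as in \cite{COW}.

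\begin{Remark}
For the control problem we remove the smallness of $T$, by compactification in the spirit of \cite{EK}; see \cite{KMMS} for martingale solutions of semilinear problems. The optimal control attains the infimum of the original problem, but it is defined on an extension of the probability space. We do not prove that it is adapted to the original filtration.
\end{Remark}

Section \ref{S:not} fixes notation and the notion of solution. Section \ref{S:state} contains the results on the state equation, and Section \ref{S:control} treats the control problem.

\subsection{Main notations}\label{S:not}

We write $|\cdot|_p$ for the norm of $L^p=L^p(\OO)$ and $\la\cdot,\cdot\ra$ for the usual pairing. The dual $\HU$ of $H^1_0$ has scalar product $\la x,y\ra_{-1}=\la(-\Delta)^{-1}x,y\ra$ and norm $|\cdot|_{-1}$. We set
\[
\cE=\HU+L^1,\qquad |x|_\cE=\inf\{|y|_{-1}+|l|_1:\ x=y+l\}.
\]
The Dirichlet heat semigroup is $P_\ve=e^{\ve\Delta}$. The stochastic basis $(\Omega,\FF,(\FF_t),\PP)$ satisfies the usual conditions. By $\LL^p$, with norm $\|\cdot\|_p$, we denote the progressively measurable elements of $L^p(\Omega\times(s,T)\times\OO)$, where $s$ is the initial time under consideration. We put $\cC=L^1(\Omega;C([0,T];\cE))$. The differential is often omitted from time integrals.

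The following is assumed throughout.

\begin{Hypothesis}\label{HYP}
\leavevmode
\begin{description}
\item[(i)] $\gamma$ is an increasing homeomorphism of $\RR$ with $\gamma(0)=0$;
\item[(ii)] $a\in\RR$, $f\in L^\infty$ and $F\in\LL^\infty$;
\item[(iii)] $W=\sum_j\sigma_j\beta_j$, where the $\beta_j$ are independent $(\FF_t)$-Brownian motions and $\sum_j\|\sigma_j\|_{W^{1,\infty}}^2<\infty$.
\end{description}
\end{Hypothesis}

Put $N(r)=F-fr-G(r)$. Since $G'(r)\ge\frac32r^2-C$, we have
\begin{equation}\label{N}
\begin{split}
(N(r)-N(r'))\sgn(r-r')&\le C|r-r'|-\tfrac12|r^3-r'^3|,\\
|N(r)-N(r')|&\le C\big(|r-r'|+|r^3-r'^3|\big).
\end{split}
\end{equation}
In particular $N(r)\sgn r\le C-\frac14|r|^3$. We shall also use $|r-r'|^3\le4|r^3-r'^3|$.

Along with \eqref{FHN} we consider, on an interval $[s,T]$, the equation with a given source
\begin{equation}\label{D}
dZ=[\Delta\gamma(Z)+g]\,dt+Z\,dW,\qquad Z(s)=x.
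\end{equation}
It means that, for all $\varphi\in C^2(\overline\OO)$ vanishing on $\partial\OO$,
\[
\la Z(t),\varphi\ra=\la x,\varphi\ra+\int_s^t\big(\la\gamma(Z),\Delta\varphi\ra+\la g,\varphi\ra\big)+\sum_j\int_s^t\la\sigma_jZ,\varphi\ra\,d\beta_j .
\]
The data $(x,g)$ are \emph{regular} if $x\in L^p(\Omega,\FF_s;L^p)$ and $g\in\LL^p$ for all $p<\infty$. By (iii) we can fix $\kappa>0$ such that $q(z):=\kappa|z|_{-1}^2-\sum_j|\sigma_jz|_{-1}^2\ge|z|_{-1}^2$. Set $\cI[\,\cdot\,]=\EE\int_s^Te^{-\kappa t}(\cdot)\,dt$ and
\[
\cR(Z)=\tfrac12e^{-\kappa s}\EE|x|_{-1}^2-\tfrac12e^{-\kappa T}\EE|Z(T)|_{-1}^2+\cI\big[\la g,Z\ra_{-1}-\tfrac12q(Z)\big].
\]
An \emph{energy solution} of \eqref{D} with regular data is an adapted solution $Z\in L^2(\Omega;C([s,T];\HU))$ such that $\sup_t\EE|Z(t)|_p^p<\infty$ for all $p<\infty$ and
\begin{equation}\label{EI}
\cI\la\gamma(Z),Z\ra\le\cR(Z).
\end{equation}
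By It\^o's formula, \eqref{EI} is automatic if $\gamma(Z)\in L^2((s,T)\times\OO)$ a.s. This is the case if $\gamma$ has polynomial growth, or if $Z$ is a.s.\ bounded, as in \cite{CDP}.

\begin{Definition}
Let $x\in\cE$. A \emph{distributional solution} of \eqref{FHN} is an adapted process $X$ with continuous paths in $\cE$ such that $X^3,\gamma(X)\in L^1((0,T)\times\OO)$ a.s.\ and \eqref{D} holds with $s=0$ and $g=N(X)$. It is a \emph{strong solution} if $X\in\LL^3\cap\cC$ and, for every $s>0$, it is an energy solution on $[s,T]$ with data $(X(s),N(X))$.
\end{Definition}

\section{Existence and non-existence for the state equation}\label{S:state}

Our main results are the next two theorems. In the first one we use the symmetry condition
\begin{equation}\label{Sym}\tag{S}
\limsup_{|r|\to\infty}|\gamma(-r)/\gamma(r)|<\infty ,
\end{equation}
which holds for every odd $\gamma$.

\begin{Theorem}\label{T:main}
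Assume Hypothesis \ref{HYP}.
\begin{description}
\item[(a)] For every $x\in L^1$, equation \eqref{FHN} has a unique strong solution.
\item[(b)] If \eqref{Q} holds, the same is true for every $x\in\HU+L^1$.
\item[(c)] If \eqref{Q} fails, and either $d\ge3$ or \eqref{Sym} holds, then the set of $x\in\HU$ for which a strong solution exists is meagre in $\HU$. If $\gamma(r)=o(r^2)$ as $|r|\to\infty$, then in every dimension the same holds for distributional solutions.
\end{description}
In cases (a) and (b) the map $x\mapsto X$ is continuous from $L^1$, respectively $\cE$, into $\LL^3\cap\cC$. Moreover, with $C_p$ independent of $x$,
\begin{equation}\label{down}
\EE|X(t)|_p^p\le C_p\,t^{-p/2},\qquad 0<t\le T,\quad 2\le p<\infty .
\end{equation}
\end{Theorem}

For $d=1$ we have $\cE=\HU$, so the paths are continuous in $\HU$. In higher dimensions this requires more than \eqref{Q}.

\begin{Theorem}\label{T:paths}
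Assume Hypothesis \ref{HYP} and \eqref{Q}. Let $d\ge2$ and $m_d=3-\frac4{d+2}$.
\begin{description}
\item[(a)] Suppose that $|\gamma(r)|\ge c|r|^m$ for large $|r|$, where $c>0$, $m>2$ and $m\ge m_d$. Then $X\in C([0,T];\HU)$ a.s., for every $x\in\HU$.
\item[(b)] Suppose that $|\gamma(r)|\le C|r|^m$ for large $|r|$, where $m=2$ or $2<m<m_d$. Then $\limsup_{t\to0}|X(t)|_{-1}=\infty$ a.s., for every $x$ outside a meagre subset of $\HU$.
\end{description}
\end{Theorem}

The proofs rest on four lemmas. The first two concern equation \eqref{D}.

\begin{Lemma}\label{L:reg}
For regular data, \eqref{D} has a unique energy solution $Z=\cS_s(x,g)$. Its restriction to $[s',T]$ is $\cS_{s'}(Z(s'),g)$, and changing $g$ after a stopping time does not change $Z$ before that time. Let $Z'=\cS_s(x',g')$, $z=Z-Z'$ and $w=\gamma(Z)-\gamma(Z')$. Then
\begin{gather}
\EE\Big[\sup_t|z|_{-1}^2+\int_s^T\la w,z\ra\,\Big|\,\FF_s\Big]\le C|x-x'|_{-1}^2\qquad\text{if }g=g',\label{E1}\\
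\EE\sup_t|z|_1+\|w\|_1\le C\big(\EE|x-x'|_1+\|g-g'\|_1\big),\label{E2}\\
\EE|z(t)|_1\le\EE|x-x'|_1+\EE\int_s^t\!\!\int_\OO\big[(g-g')\sgn z+|g-g'|1_{\{z=0\}}\big],\label{E3}\\
\EE|Z(t)|_p^p\le\EE|x|_p^p+\EE\int_s^t\!\!\int_\OO\big[p|Z|^{p-2}Zg+C_p|Z|^p\big],\qquad p\ge2 .\label{E4}
\end{gather}
For $y\in C_c^\infty(\OO)$ and stopping times $s\le\tau\le T$,
\begin{equation}\label{E5}
\EE|Z(\tau)-y|_{-1}^2+2\EE\!\int_s^\tau\!\la\gamma(Z),Z-y\ra\le\EE|x-y|_{-1}^2+\EE\!\int_s^\tau\!\big[2\la g,Z-y\ra_{-1}+\kappa|Z|_{-1}^2\big].
\end{equation}
Finally, let $s=0$, $g=0$, and let $x$ be deterministic with $-r_-\le x\le r_+$, where $r_\pm>0$. If $\Gamma$ is the maximum of $|\gamma|$ on $[-2r_-,2r_+]$, then
\begin{equation}\label{E6}
\EE\int_0^t\big|(|\gamma(Z)|-\Gamma)^+\big|_1\le Ct|x|_1 .
\end{equation}
The constants depend only on $T$, $\OO$ and $(\sigma_j)$, and $C_p$ also on $p$.
\end{Lemma}

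\begin{proof}
\emph{Step 1: uniformly parabolic equations.} Choose $\gamma_n\in C^2$ with $\gamma_n(0)=0$, $\gamma_n'\ge1/n$, with $\gamma_n'$ and $\gamma_n''$ bounded, and with $\gamma_n\to\gamma$ locally uniformly. Equation \eqref{D} with $\gamma_n$ is monotone and coercive in the triple $L^2\subset\HU\subset(L^2)^*$, so it has a unique variational solution $Z_n$, see \cite[Theorem 4.2.4]{LR}. The Galerkin scheme built on the Dirichlet eigenfunctions is bounded in $L^2(\Omega\times(s,T);H^1_0)$. Hence $Z_n$ lies in this space and has continuous paths in $L^2$.

We first prove the estimates for $\gamma_n$, keeping the letters $z,w$. It\^o's formula in $\HU$ gives \eqref{E5} and $\cI\la\gamma_n(Z_n),Z_n\ra=\cR(Z_n)$. With the Burkholder--Davis--Gundy (BDG) inequality and Gronwall's lemma it also gives \eqref{E1}.

Let $\Phi\in C^2$ be convex, with $\Phi'(0)=0$ and $\Phi''$ bounded. Let $\zeta$ be either $1$ or the solution $\zeta_0\ge0$ of $-\Delta\zeta_0=1$ in $H^1_0$, and put $\mu=\frac12\sum_j\sigma_j^2$. Applying It\^o's formula to $P_\ve z$ and letting $\ve\to0$, we get
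\begin{equation}\label{Ito}
\begin{split}
d\la\Phi(z),\zeta\ra={}&\big[-\la\nabla w,\nabla(\Phi'(z)\zeta)\ra+\la\Phi'(z)(g-g')+\mu z^2\Phi''(z),\zeta\ra\big]dt\\
&+\sum_j\la\sigma_jz\Phi'(z),\zeta\ra\,d\beta_j .
\end{split}
\end{equation}
Take $Z_n'=0$, $\zeta=1$ and let $\Phi$ increase to $|r|^p$. This gives moment bounds uniform in $n$, and \eqref{E4}. The case $p=2$ and BDG give $\EE\sup_t|Z_n|_2^4\le C$.

Next let $\Phi\to|r|$, with $|\Phi'|\le1$ and $r^2\Phi''(r)\to0$ uniformly. Since
\[
\nabla w\cdot\nabla z=\gamma_n'(Z_n)|\nabla z|^2+(\gamma_n'(Z_n)-\gamma_n'(Z_n'))\nabla Z_n'\cdot\nabla z\ge-C_nz^2|\nabla Z_n'|^2,
\]
the terms of \eqref{Ito} containing $\Phi''$ have nonpositive upper limit. Also $\Phi'(z)\nabla w\to\nabla|w|$, and $\la\nabla|w|,\nabla\zeta_0\ra=|w|_1$. Thus $\zeta=1$ yields \eqref{E3} and, by BDG, the bound on $z$ in \eqref{E2}. The choice $\zeta=\zeta_0$ yields the bound on $w$.

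For \eqref{E6} take $Z'_n=0$ and $\zeta=\zeta_0$. Choose $\Phi=0$ on $[-r_-,r_+]$, with $|\Phi'|=1$ outside $[-2r_-,2r_+]$ and $|r|\Phi''(r)\le4$. The function $H(r)=\int_0^r\Phi'\,d\gamma_n$ dominates $(|\gamma_n(r)|-\Gamma_n)^+$, where $\Gamma_n$ is defined like $\Gamma$. By \eqref{Ito} and \eqref{E3},
\[
\EE\int_0^t|H(Z_n)|_1\le C\,\EE\int_0^t|Z_n|_1\le Ct|x|_1 .
\]

\emph{Step 2: convergence.} Suppose that $dZ=(\Delta\eta+g)dt+ZdW$ with regular data, $\eta\in\LL^1$ and $\sup_t\EE|Z(t)|_4^4<\infty$. It\^o's formula for $|P_\ve Z|^2_{-1}$ shows that
\begin{equation}\label{lim}
\cR(Z)=\lim_{\ve\to0}\cI\la P_\ve\eta,P_\ve Z\ra .
\end{equation}
Let $j(r)=\int_0^r\gamma$ and let $j^*$ be its convex conjugate, so that $j(r)+j^*(\gamma(r))=r\gamma(r)$. Since $P_\ve$ is sub-Markovian, the inequalities of Young and Jensen give
\begin{equation}\label{YJ}
P_\ve\eta\;P_\ve v\le P_\ve\big(j^*(\eta)+j(v)\big).
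\end{equation}

Put $\eta_n=\gamma_n(Z_n)$. Since $\cI\la\eta_n,Z_n\ra=\cR(Z_n)\le C$, the sequence $\eta_n$ is uniformly integrable. Along a subsequence, $(Z_n,\eta_n)$ generates a Young measure, see \cite{Val}. It is carried by the graph of $\gamma$. Let $\nu$ be its first marginal, and set
\[
Z=\int r\,d\nu,\qquad\eta=\int\gamma(r)\,d\nu,\qquad\varrho=\int r\gamma(r)\,d\nu .
\]
Then $Z_n\rightharpoonup Z$ in every $\LL^p$, $p<\infty$, and $\eta_n\rightharpoonup\eta$ in $\LL^1$. So, for a suitable version, $dZ=(\Delta\eta+g)dt+ZdW$ and $Z_n(t)\rightharpoonup Z(t)$ in $L^2(\Omega\times\OO)$ for each $t$. By semicontinuity,
\[
\cI|\varrho|_1\le\liminf_n\cR(Z_n)\le\cR(Z).
\]
Jensen's inequality and \eqref{YJ} give $P_\ve\eta\,P_\ve Z\le P_\ve\varrho$, and the right side converges in $\LL^1$. Fatou's lemma and \eqref{lim} therefore give $\cR(Z)\le\cI\la\eta,Z\ra$. Hence the nonnegative function
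\[
\varrho-\eta Z=\tfrac12\iint(\gamma(r)-\gamma(r'))(r-r')\,d\nu\,d\nu
\]
vanishes a.e. As $\gamma$ is strictly increasing, $\nu$ is a Dirac mass.

It follows that $Z_n\to Z$ in every $\LL^p$, $p<\infty$, that $\eta_n\to\gamma(Z)$ in $\LL^1$, and that \eqref{EI} holds. By the equation, $\la Z_n,\varphi\ra$ converges uniformly in time, in probability, for each Dirichlet eigenfunction $\varphi$. Together with $\EE\sup_t|Z_n|_2^4\le C$, this gives $Z_n\to Z$ in $L^2(\Omega;C([s,T];\HU))$. So $Z$ is an energy solution.

\emph{Step 3: uniqueness and conclusion.} Let $Z,Z'$ be energy solutions with the same data, and expand $\cI\la P_\ve w,P_\ve z\ra$ into four terms. By \eqref{lim} and \eqref{EI}, the limit of the two diagonal terms is at least $\cI[\la\gamma(Z),Z\ra+\la\gamma(Z'),Z'\ra]$. By \eqref{YJ}, the two cross terms, which are subtracted, add up to at most the same quantity. Applying \eqref{lim} to $z$, which has zero data, we get $\cI q(z)\le0$. Hence $z=0$.

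The whole sequence $Z_n$ thus converges, and \eqref{E1}--\eqref{E6} pass to the limit. For \eqref{E3}, note that the integrand equals $\inf_{\lambda>0}(|\lambda z+g-g'|-\lambda|z|)$, so it is upper semicontinuous in $z$. The restriction and stopping properties hold for $Z_n$ by pathwise uniqueness. They pass to the limit as well, the first one by \eqref{E1}.
\end{proof}

\begin{Lemma}\label{L:ext}
For regular data,
\begin{equation}\label{Lip}
\EE\sup_t|\cS_s(x,g)-\cS_s(x',g')|_\cE\le C\big(\EE|x-x'|_\cE+\|g-g'\|_1\big).
\end{equation}
Hence $\cS_0$ extends to a Lipschitz map $\cS:\cE\times\LL^1\to\cC$. If bounded $x_k\to x$ in $\cE$ and regular $g_k\to g$ in $\LL^1$, then $Z_k=\cS(x_k,g_k)$ and $Z=\cS(x,g)$ satisfy $Z_k\to Z$ and $\gamma(Z_k)\to\gamma(Z)$ in $\LL^1$. Moreover
\begin{equation}\label{free}
\EE|\cS(x,g)(t)-\cS(x,0)(t)|_1\le\EE\int_0^t|g|_1\qquad\text{for a.e. }t.
\end{equation}
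\end{Lemma}

\begin{proof}
If $v=y+l$ is bounded, with $y\in\HU$ and $l\in L^1$, then
\begin{equation}\label{split}
v=P_\ve y+(P_\ve l+v-P_\ve v).
\end{equation}
Both summands are bounded. As $\ve\to0$ they tend to $y$ in $\HU$ and to $l$ in $L^1$. Approximate $x-x'$ in $L^1(\Omega\times\OO)$ by a simple $\FF_s$-measurable variable with values in $L^\infty$, and apply \eqref{split} to each value. We obtain $x-x'=y+l$ with $y,l$ regular and $\EE(|y|_{-1}+|l|_1)$ arbitrarily close to $\EE|x-x'|_\cE$. Comparing both solutions with $\cS_s(x'+y,g')$, we deduce \eqref{Lip} from \eqref{E1} and \eqref{E2}.

By \eqref{split} we can also write
\begin{equation}\label{dec}
x_k=y_k+l_k,\quad y_k,l_k\in L^\infty,\quad (y_k)\text{ convergent in }\HU,\quad(l_k)\text{ convergent in }L^1 .
\end{equation}
Fix $i$ and let $Y_k=\cS(y_k+l_i,g_i)$. By \eqref{EI}, $Y_k\gamma(Y_k)$ is bounded in $\LL^1$. Since $|\gamma(r)|\to\infty$ as $|r|\to\infty$, both $Y_k$ and $\gamma(Y_k)$ are uniformly integrable. By \eqref{E1} and strict monotonicity, $Y_k$ is Cauchy in measure. So $Y_k$ and $\gamma(Y_k)$ converge in $\LL^1$. By \eqref{E2}, they are within $C(|l_k-l_i|_1+\|g_k-g_i\|_1)$ of $Z_k$ and $\gamma(Z_k)$. Letting $i\to\infty$ proves the convergence. Now \eqref{free} follows from \eqref{E3}.
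\end{proof}

We next add the reaction.

\begin{Lemma}\label{L:reac}
Let $X=\cS_s(x,N(X)+h)$ and $X'=\cS_s(x',N(X')+h')$, with regular data. Then
\begin{equation}\label{stab}
\EE|X(t)-X'(t)|_1+\EE\int_s^t|X^3-X'^3|_1\le C\Big(\EE|x-x'|_1+\EE\int_s^t|h-h'|_1\Big).
\end{equation}
For $x\in L^\infty$ there is an energy solution $X=\cS(x,N(X))$ on $[0,T]$. It satisfies \eqref{down} and $\EE|X(t)|_p^p\le C_p(1+|x|_p^p)$ for $p\ge2$. The constants depend on $F$ only through a bound on $\|F\|_\infty$.
\end{Lemma}

\begin{proof}
Estimate \eqref{stab} follows from \eqref{E3}, \eqref{N} and Gronwall's lemma.

Let $T_k$ be truncation at the levels $\pm k$. By \eqref{E3}, the map $Y\mapsto\cS(x,N(T_kY))$ is a contraction of $\LL^1$ with an exponential weight in time. Let $X_k$ be its fixed point. Since $N(T_kr)\sgn r\le C$, \eqref{E4} gives $\EE|X_k(t)|_p^p\le C_p(1+|x|_p^p)$. Hence $h_k=N(T_kX_k)-N(X_k)\to0$ in $\LL^1$. By \eqref{stab}, $X_k$ converges in $\LL^3$. The limit has the same moment bounds and satisfies $X=\cS(x,N(X))$.

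By \eqref{E4}, started at an arbitrary time, $\phi(t)=\EE|X(t)|_p^p$ satisfies
\[
\phi(t)\le\phi(s)+\int_s^t\big(C-c\,\phi^{1+2/p}\big),\qquad 0\le s\le t\le T .
\]
Comparison with the supersolution $C_pt^{-p/2}$ gives \eqref{down}.
\end{proof}

The negative results use oscillating data. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\psi\le1$ and $\psi\not\equiv0$. Divide a cube $K\Subset\OO$ into equal cells of side $L$, with centres $\xi_i$. For $0<\theta<1$ put $\ell=\theta^{1/d}L$ and
\begin{equation}\label{osc}
\varphi(\xi)=\sum_i\psi\Big(\frac{\xi-\xi_i}\ell\Big),\qquad b(\xi)=\varphi(\xi)-\theta\sum_i\psi\Big(\frac{\xi-\xi_i}L\Big).
\end{equation}
Then $-\theta\le b\le1$, and $b$ has mean zero on each cell. Moreover $|b|_1\le2\theta|K|$, $|\operatorname{supp}\varphi|\le\theta|K|$ and $|\Delta\varphi|+|\Delta b|\le C\ell^{-2}$.

\begin{Lemma}\label{L:osc}
There are $\theta_0,c_0,C>0$, depending only on $\psi$ and $d$, with the following property. If $\theta=\theta_0$, or if $d\ge3$ and $\theta\le\theta_0$, then
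\[
\la b,\varphi\ra\ge c_0\theta|K|,\qquad\int_\OO b^3\ge c_0\theta|K|,\qquad|b|_{-1}^2\le C\theta\ell^2|K| .
\]
\end{Lemma}

\begin{proof}
From $b\ge\varphi-\theta$ we get $\la b,\varphi\ra\ge\theta|K|\int(\psi^2-\theta\psi)$ and $\int b^3\ge\theta|K|(\int(\psi-\theta)_+^3-\theta^2)$. This proves the first two bounds for small $\theta_0$.

For $v\in H_0^1$ and each cell $K_i$ we have $|\int_{K_i}bv|\le C\ell^{(d+2)/2}\|\nabla v\|_{L^2(K_i)}$. If $\theta=\theta_0$ this is the Poincar\'e inequality. If $d\ge3$ it is the Sobolev--Poincar\'e inequality, because $\|b\|_{L^{2d/(d+2)}(K_i)}\le C\ell^{(d+2)/2}$. Summing over the $\theta|K|\ell^{-d}$ cells with the Cauchy--Schwarz inequality gives the last bound.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{T:main}]
\emph{Step 1: uniqueness, for any $\gamma$ and $x\in\cE$.} Let $X$ be a strong solution and $g=N(X)\in\LL^1$. Take $x_k,g_k,Z_k$ as in Lemma \ref{L:ext}. For $s>0$, \eqref{Lip} gives
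\[
\EE\sup_{t\ge s}|X-Z_k|_\cE\le C\big(\EE|X(s)-Z_k(s)|_\cE+\|g-g_k\|_1\big).
\]
Letting $s\to0$ and then $k\to\infty$, we obtain $X=\cS(x,N(X))$. So \eqref{free} gives
\begin{equation}\label{trace}
\EE|X(t)-\cS(x,0)(t)|_1\le\EE\int_0^t|N(X)|_1\qquad\text{for a.e. }t .
\end{equation}
Thus two strong solutions with the same datum satisfy $\EE|X(s)-X'(s)|_1\to0$ along a sequence $s\to0$. Estimate \eqref{stab} on $[s,T]$ shows that they coincide.

\emph{Step 2: convergence of approximations.} Take bounded $x_k$ converging to $x$, in $L^1$ in case (a) and in $\cE$ in case (b). Let $X_k$ be the solutions from Lemma \ref{L:reac}. We claim that $(X_k)$ is Cauchy for the distance
\[
D(X,X')=\|X^3-X'^3\|_1+\EE|X(T)-X'(T)|_1 .
\]
In case (a) this is \eqref{stab}.

In case (b), suppose first that $x_k$ converges in $\HU$, and let $Z_k=\cS(x_k,0)$. By \eqref{Q}, $|r|^3\le C(1+r\gamma(r))$. So \eqref{E5} with $y=0$ gives
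\[
\EE\int_0^t(1+|Z_k|_3^3)\le Ct+C\big(|x_k|_{-1}^2-\EE|Z_k(t)|_{-1}^2\big).
\]
By \eqref{E1}, $Z_k$ converges in $L^2(\Omega;C([0,T];\HU))$. Hence the supremum over $k$ of the left side, which we call $\varpi(t)$, tends to $0$ with $t$.

The process $Z_k$ solves the equation with reaction and with the additional source $h=-N(Z_k)$. Therefore \eqref{stab} yields
\[
\EE|X_k(t)-Z_k(t)|_1+\EE\int_0^t|X_k|_3^3\le C\varpi(t).
\]
Apply \eqref{stab} to $X_k$ and $X_n$ on $[s,T]$, use the last bound on $[0,s]$, and average over $s\in(0,t)$. We get
\begin{equation}\label{Cauchy}
D(X_k,X_n)\le C\varpi(t)+\frac Ct\|Z_k-Z_n\|_1 .
\end{equation}
By Lemma \ref{L:ext}, the claim follows on letting $k,n\to\infty$ and then $t\to0$.

For a general sequence use \eqref{dec}. For fixed $i$, the solutions with data $y_k+l_i$ are Cauchy by what was just proved. By \eqref{stab} they are within $C|l_k-l_i|_1$ of $X_k$. This proves the claim.

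\emph{Step 3: existence and continuity.} By Step 2, $X_k\to X$ in $\LL^3$ for some $X$, so $N(X_k)\to N(X)$ in $\LL^1$. By Lemma \ref{L:ext}, $X_k\to X$ in $\cC$ and $\gamma(X_k)\to\gamma(X)$ in $\LL^1$. Thus $X$ is a distributional solution, and \eqref{down} holds by lower semicontinuity. For $s>0$ the data $(X(s),N(X))$ are then regular. By \eqref{Lip} we can pass to the limit in $X_k=\cS_s(X_k(s),N(X_k))$, so $X$ is a strong solution. The convergence holds for every sequence of bounded data tending to $x$. A diagonal argument then gives the continuity of $x\mapsto X$.

\emph{Step 4: non-existence of strong solutions.} Let $\mathcal A_n$ be the set of $x\in\HU$ such that $Z=\cS(x,0)$ satisfies
\begin{equation}\label{An}
\frac1\tau\int_0^\tau\EE\la Z(t),\varphi\ra\,dt\le|\varphi|_\infty+\tau^{-1/3}|\varphi|_{3/2}
\end{equation}
for all $\varphi\in C_c^\infty(\OO)$ and $0<\tau\le T/n$. By Lemma \ref{L:ext}, $\mathcal A_n$ is closed. If $x$ has a strong solution $X$, then $\EE\int_0^\tau(|N(X)|_1+|X|_3^3)\le1$ for small $\tau$. By \eqref{trace} and H\"older's inequality, $x$ lies in some $\mathcal A_n$. It remains to show that $\mathcal A_n$ has empty interior.

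Since \eqref{Q} fails, we may assume that $\gamma(4A)=o(A^2)$ along a sequence $A\to\infty$. Otherwise replace $\gamma(r)$ by $-\gamma(-r)$, which turns $\mathcal A_n$ into $-\mathcal A_n$. Fix a cube $K\Subset\OO$, a function $x_0\in L^\infty$, a number $\delta>0$ and a large constant $\Lambda$. Put $\theta=\theta_0$ if \eqref{Sym} holds. If not, then $d\ge3$, and we put $\theta=\Lambda/A$. In both cases $\rho:=A\theta\ge\Lambda$ for large $A$. In \eqref{osc}, choose the cells so that
\[
\delta/4\le\rho A\ell^2\le\delta,\qquad\text{and set}\qquad x=x_0+Ab,\qquad\tau=\frac\Lambda{\rho A^2}.
\]
The choice is possible because the required side $L\asymp\theta^{-1/d}(\rho A)^{-1/2}$ tends to $0$. Lemma \ref{L:osc} gives
\[
|x-x_0|_{-1}^2\le C\delta,\qquad\la x,\varphi\ra\ge(c_0|K|-o(1))\rho .
\]
The right side of \eqref{An} is at most
\[
1+\tau^{-1/3}(\theta|K|)^{2/3}\le\big(\Lambda^{-1}+\Lambda^{-1/3}|K|^{2/3}\big)\rho\le\tfrac12c_0|K|\rho ,
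\]
if $\Lambda$ is large enough.

Now apply \eqref{E6} with $r_+=2A$. Take $r_-=2A$ if \eqref{Sym} holds, and $r_-=|x_0|_\infty+\Lambda$ otherwise. In both cases $\Gamma=o(A^2)$. Since $\tau\ell^{-2}\le4\Lambda/(\delta A)$, for $t\le\tau$ we get
\[
|\EE\la Z(t)-x,\varphi\ra|\le C\tau\ell^{-2}\big(\theta\Gamma+|x|_1\big)\le\frac{C\Lambda}\delta\Big(\frac{\rho\Gamma}{A^2}+\frac{|x_0|_1+\rho}A\Big)=o(\rho).
\]
So \eqref{An} fails for large $A$, while $\tau\to0$. As $x_0$ and $\delta$ are arbitrary, $\mathcal A_n$ has empty interior.

\emph{Step 5: non-existence of distributional solutions.} Suppose that for each $\ve>0$ we have $|\gamma(r)|\le\ve r^2+C_\ve$. Let $X$ be a distributional solution. Its stochastic integral $\int_0^tX\,dW$ has continuous paths in $L^2$. Fix a typical $\omega$. For small $\tau$,
\[
\int_0^\tau\big(|N(X)|_1+|X|_3^3\big)+\sup_{t\le\tau}\Big|\int_0^tX\,dW\Big|_1\le1 .
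\]
Average the equation over $t\in(0,\tau)$. We find $n$ such that
\begin{equation}\label{An2}
\la x,\varphi\ra\le|\varphi|_\infty+\tau^{-1/3}|\varphi|_{3/2}+\ve\tau^{1/3}|\Delta\varphi|_3+C_\ve\tau|\Delta\varphi|_1
\end{equation}
for all $\varphi\in C_c^\infty(\OO)$, $\ve>0$ and $0<\tau\le T/n$. For each $n$, this condition defines a closed subset of $\HU$.

Use the data of Step 4 with $\theta=\theta_0$. Then $\rho\asymp A$, $\tau\asymp A^{-3}$ and $\ell^{-2}\asymp A^2$. The last two terms of \eqref{An2} are at most $C_{\Lambda,\delta}(\ve A+C_\ve/A)$. So \eqref{An2} fails if we take first $\ve$ small and then $A$ large. These closed sets therefore have empty interior too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:paths}]
A strong solution is continuous in $\HU$ on $(0,T]$, so only $t=0$ is in question.

(a) Decreasing $m$, we may assume that $m=m_d$ if $d\ge3$, and that $2<m\le5/2$ if $d=2$. Put $p=m+1\in(3,4)$ and $p_*=\frac{d(4-p)}{2(p-3)}$. Then $p_*=\frac{2d}{d-2}$ if $d\ge3$, and $1\le p_*<\infty$ if $d=2$. In both cases $H^1_0\subset L^{p_*}$. The Gagliardo--Nirenberg inequality and elliptic regularity give, for $\phi=(-\Delta)^{-1}v$,
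\[
|\phi|_{p/(p-3)}\le C\|\phi\|_{W^{2,p}}^{p-3}|\phi|_{p_*}^{4-p}\le C|v|_p^{p-3}|v|_{-1}^{4-p}.
\]
Let $y\in C_c^\infty(\OO)$ and $|v-y|_{-1}\le\delta\le1$. By H\"older's inequality,
\[
|\la N(v),v-y\ra_{-1}|\le C(1+|v|_p^3)\,|v-y|_p^{p-3}\delta^{4-p}\le C\delta^{4-p}|v|_p^p+C_y .
\]
On the other hand, $\la\gamma(v),v-y\ra\ge\frac c2|v|_p^p-C_y$. The constants $C$ and $c$ do not depend on $y$. Let $\delta$ be so small that $C\delta^{4-p}\le c/2$.

Take bounded $x_k\to x$ in $\HU$, with solutions $X_k$. Apply \eqref{E5} up to the minimum of $t$ and the first time at which $|X_k-y|_{-1}\ge\delta$. We obtain
\[
\delta^2\,\PP\Big(\sup_{[0,t]}|X_k-y|_{-1}>\delta\Big)\le|x_k-y|_{-1}^2+C_yt .
\]
Since $X_k\to X$ in $\cC$ and $|\cdot|_{-1}$ is lower semicontinuous on $\cE$, the same holds for $X$ and $x$. Let $t\to0$ and then $y\to x$. This gives $\limsup_{t\to0}|X(t)-x|_{-1}\le2\delta$ a.s., and $\delta$ is arbitrarily small.

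(b) The sets
\[
\mathcal B_n=\Big\{x\in\HU:\ \PP\big(\sup_t|X(t)|_{-1}\le n\big)\ge1/n\Big\}
\]
are closed, by the continuity of $x\mapsto X$ and the same lower semicontinuity. We show that they have empty interior.

Fix $x_0\in L^\infty$ and small $\delta,\lambda>0$, and let $A\to\infty$. Below, $C$ does not depend on $\delta,\lambda,A$. Let $K$ be a cube with a fixed centre in $\OO$ and side $R=A^{-(m-1)/d}$. Use \eqref{osc} with $\theta=\theta_0$ and
\[
\tfrac14\delta A^{m-3}\le\ell^2\le\delta A^{m-3},\qquad\text{and set}\qquad x=x_0+Ab,\qquad\tau=\lambda\delta A^{-2}.
\]
The choice of $\ell$ is possible since $m\le m_d$ means $A^{m-3}\le R^2$. Lemma \ref{L:osc} gives $|x-x_0|_{-1}^2\le C\delta$.

We first show that $X$ stays close to $Ab$ up to time $\tau$. Put $V=A^2R^d=A^{3-m}$, which tends to infinity. For large $A$, Lemma \ref{L:reac} gives $\EE|X(t)|_p^p\le CA^pR^d$ for $p=2,m,3,4$. For $t\le\tau$, estimate \eqref{E4} and the equation tested with $Ab$ give
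\begin{align*}
\EE|X(t)|_2^2&\le A^2|b|_2^2+o(V),\\
\EE\la X(t),Ab\ra&\ge A^2|b|_2^2-o(V)-C\tau A(\ell^{-2}A^m+A^3)R^d\ge A^2|b|_2^2-(C\lambda+o(1))V .
\end{align*}
Hence $\EE|X(t)-Ab|_2^2\le(C\lambda+o(1))V$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cube}
\EE|X(t)^3-A^3b^3|_1\le(C\sqrt\lambda+o(1))A^3R^d,\qquad t\le\tau .
\end{equation}

Next choose $\chi\in C_c^\infty(\OO)$, depending on $A$, with $0\le\chi\le1$, $\chi=1$ on $K$ and
\begin{equation}\label{chi}
|\nabla\chi|_2=o(AR^d),\qquad|\Delta\chi|_\infty=o(A^{3-m}).
\end{equation}
If $d\ge3$, a cut-off at scale $R$ has $|\nabla\chi|_2\le CR^{d/2-1}$ and $|\Delta\chi|_\infty\le CR^{-2}$. Then both conditions follow from $m<m_d$. If $d=2$, then $m=2$ and $AR^d=1$. A point has zero capacity in the plane, so there are cut-offs $\chi_i$, equal to $1$ near the centre of $K$, with $|\nabla\chi_i|_2\to0$. We let $i\to\infty$ slowly with $A$.

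Test the equation with $\chi$, and note that $\la b,\chi\ra=0$. Consider the contributions of $x_0$, of the diffusion, of $N(X)+X^3$ and of the stochastic integral. In $L^1(\Omega)$ they are bounded respectively by
\[
|x_0|_{-1}|\nabla\chi|_2,\qquad C\tau|\Delta\chi|_\infty A^mR^d,\qquad C\tau V,\qquad C(\tau V)^{1/2}|\chi|_2 .
\]
All four are $o(AR^d)$, by \eqref{chi} and the Poincar\'e inequality. With \eqref{cube} we obtain
\[
\EE\Big|\la X(\tau),\chi\ra+\tau A^3\int_\OO b^3\Big|\le(C\sqrt\lambda+o(1))\,\lambda\delta AR^d .
\]
By Lemma \ref{L:osc}, $\tau A^3\int b^3\ge c_0\theta_0\lambda\delta AR^d$. So, with probability at least $1-C\sqrt\lambda-o(1)$,
\[
|X(\tau)|_{-1}\ge\frac{c_0\theta_0\lambda\delta AR^d}{2|\nabla\chi|_2},
\]
and the right side tends to infinity. Taking $\lambda$ small and then $A$ large gives $x\notin\mathcal B_n$. As $x_0$ and $\delta$ are arbitrary, the proof is complete.
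\end{proof}

\section{The optimal control problem}\label{S:control}

We now take $F=u$, with $u$ in $\mathcal U=\{u\in\LL^\infty:|u|\le M\}$, and write $X^u$ for the strong solution of \eqref{FHN}. Given $v_1,v_2\in L^2(\Omega,\FF_0;L^2)$ and $\alpha\ge0$, the problem of \cite{CDP} is to minimize
\begin{equation}\label{P}\tag{P}
\Psi(u)=\Psi_0(u)+\frac\alpha2\|u\|_2^2,\qquad\Psi_0(u)=\EE\Big[\int_0^T|X^u-v_1|_2^2+|X^u(T)-v_2|_2^2\Big].
\end{equation}
An \emph{extension} is a stochastic basis on a product $\Omega\times\Omega'$, with first marginal $\PP$, in whose filtration every $(\FF_t)$-martingale remains a martingale. By L\'evy's theorem, $W$ is still a Wiener process there. So \eqref{P} makes sense for \emph{randomized controls}, that is, progressively measurable processes on an extension with $|u|\le M$.

\begin{Theorem}\label{T:control}
Assume Hypothesis \ref{HYP}. Let $x\in L^1$, or let \eqref{Q} hold and $x\in\HU+L^1$. For all $T>0$, $M>0$ and $\alpha\ge0$ there is a randomized control $u^*$ such that
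\[
\Psi(u^*)=\inf_{u\in\mathcal U}\Psi(u).
\]
No randomized control has a smaller cost.
\end{Theorem}

\begin{proof}
\emph{Step 1: discretization.} Let $u$ be a randomized control, $k\in\mathbb N$ and $t_i=iT/k$. On $(t_i,t_{i+1}]$ let $\tilde u$ be the time average of $u$ over $(t_{i-1},t_i]$, with $\tilde u=0$ for $i=0$. Put $\bar u=P_{1/k}\tilde u$, and call its values $\bar u_0,\dots,\bar u_{k-1}$.

These values lie in the set $P_{1/k}\{v:|v|\le M\}$, which is compact in $L^2$. Choose a finite subset $\mathcal N$ of this set and a continuous partition of unity $(\lambda_e)_{e\in\mathcal N}$ on it, with $\lambda_e(v)=0$ if $|v-e|_2>1/k$. Add independent uniform variables at time $0$, and use them to draw $e_i\in\mathcal N$ with probabilities $\lambda_e(\bar u_i)$. Let $\hat u$ be the control equal to $e_i$ on $(t_i,t_{i+1}]$. Then $\|\hat u-\bar u\|_2\le\sqrt T/k$ and $\|\bar u\|_2\le\|u\|_2$. We claim that
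\begin{equation}\label{unif}
\Psi_0(\hat u)-\Psi_0(u)\to0\quad\text{as }k\to\infty,\text{ uniformly over all randomized controls.}
\end{equation}

By \eqref{down} and interpolation, it is enough to show that $D(X^{\hat u},X^u)\to0$ uniformly. We may assume that $x$ is bounded. Indeed, the convergence in Step 2 of the proof of Theorem \ref{T:main} is uniform in the control, because the processes $Z_k$ in \eqref{Cauchy} do not depend on it. By \eqref{stab} we may then replace $\hat u$ by $\bar u$.

Let $X=X^u$ and $Y=\cS(x,N(X)+\bar u-u)$, where $N$ is defined with $F=u$. Let $z,w$ be the differences associated with the approximations of $X$ and $Y$ in Step 1 of Lemma \ref{L:reg}. It\^o's formula gives $\cI\la w,z\ra\le\cI\la u-\bar u,z\ra_{-1}$. We have $|\tilde u-\bar u|_{-1}\le Ck^{-1/2}$. The primitive $U(t)=\int_0^t(u-\tilde u)$ satisfies $|U|\le C/k$, and integration by parts gives
\[
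\cI\la u-\tilde u,z\ra_{-1}=e^{-\kappa T}\EE\la U(T),z(T)\ra_{-1}+\cI\big[\kappa\la U,z\ra_{-1}+\la U,w\ra-\la U,u-\bar u\ra_{-1}\big].
\]
By \eqref{E2}, this is $O(1/k)$. Passing to the limit in the approximation, we obtain
\[
\EE\int_0^T\la\gamma(X)-\gamma(Y),X-Y\ra\le Ck^{-1/2}.
\]
All moments of $X$ and $Y$ are bounded, and $\gamma$ is strictly increasing. Hence $\|X^3-Y^3\|_1\to0$ uniformly.

Now $Y$ solves the equation with control $\bar u$ and additional source $N(X)-N(Y)$. So \eqref{stab} gives $\|(X^{\bar u})^3-X^3\|_1\to0$ uniformly. Finally, apply \eqref{stab} on $[s,T]$ and average over $s\in(T-\delta,T)$:
\[
\EE|X^{\bar u}(T)-X(T)|_1\le C\delta^{-1}\|X^{\bar u}-X\|_1+C\delta .
\]
This proves \eqref{unif}.

\emph{Step 2: randomization does not lower the value.} Identify $\mathbf e\in\mathcal N^k$ with a deterministic step control. Let $J^{\mathbf e}$ and $J_0^{\mathbf e}$ be its costs in \eqref{P} before taking expectations, with and without the control term. They are integrable random variables on $\Omega$.

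The stopping property of Lemma \ref{L:reg} passes to $X^u$ through the fixed point iteration and the limits which construct it. Apply it at the first time $t_i$ at which an $\mathcal N$-valued step control differs from $\mathbf e$. It shows that, on the event where this control equals $\mathbf e$, its state is $X^{\mathbf e}$. Define backwards
\[
V_k^{\mathbf e}=J^{\mathbf e},\qquad V_i^{e_0,\dots,e_{i-1}}=\min_{e\in\mathcal N}\EE\big[V_{i+1}^{e_0,\dots,e_{i-1},e}\,\big|\,\FF_{t_i}\big].
\]
These conditional expectations are unchanged on an extension. By induction, every $\mathcal N$-valued randomized step control has cost at least $\EE V_0$. Choosing minimizers successively gives an element of $\mathcal U$ with this cost. Hence $\inf_{\mathcal U}\Psi\le\Psi(\hat u)$. Letting $k\to\infty$ and using Step 1, we get $\inf_{\mathcal U}\Psi\le\Psi(u)$ for every randomized $u$.

\emph{Step 3: existence.} Let $\mathcal K=\{u\in L^2((0,T)\times\OO):|u|\le M\}$, with the weak topology. It is compact and metrizable. Let $(u_n)\subset\mathcal U$ be a minimizing sequence. By compactness for stable convergence \cite{JM}, there are a subsequence and a probability measure on $\Omega\times\mathcal K$, with second coordinate $u^*$, such that
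\begin{equation}\label{stable}
\EE[\Xi\,\Theta(u_n)]\to\EE[\Xi\,\Theta(u^*)]\qquad\text{for all }\Xi\in L^1(\Omega),\ \Theta\in C(\mathcal K).
\end{equation}
Give this space the usual augmentation of the filtration generated by $\FF_t$ and $u^*1_{[0,t]}$. If $\mathcal M$ is an $(\FF_t)$-martingale, $B\in\FF_t$ and $t<t'$, then
\[
\EE\big[(\mathcal M_{t'}-\mathcal M_t)1_B\,\Theta(u_n1_{[0,t]})\big]=0 ,
\]
and this identity passes to the limit. So we have an extension. As the derivative of the adapted Lipschitz process $\int_0^tu^*$, the control $u^*$ has a progressively measurable version.

By Step 2, for every randomized control $u$,
\[
\Psi_0(\hat u)=\sum_{\mathbf e\in\mathcal N^k}\EE\Big[J_0^{\mathbf e}\prod_i\lambda_{e_i}(\bar u_i)\Big].
\]
Since $P_{1/k}$ is compact, each product is a continuous function of $u\in\mathcal K$. Thus \eqref{stable} and \eqref{unif} give $\Psi_0(u_n)\to\Psi_0(u^*)$. The $L^2$ norm is lower semicontinuous on $\mathcal K$, so $\|u^*\|_2\le\liminf_n\|u_n\|_2$. Therefore $\Psi(u^*)\le\inf_{\mathcal U}\Psi$, and Step 2 gives equality.
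\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} P. Baras and M. Pierre. Probl\`emes paraboliques semi-lin\'eaires avec donn\'ees mesures. Applicable Anal. 18 (1984), 111--149.

\bibitem{BDPR3} V. Barbu, G. Da Prato and M. R\"ockner. Existence of strong solutions for stochastic porous media equation under general monotonicity conditions. Ann. Probab. 37 (2009), 428--452.

\bibitem{BDPR} V. Barbu, G. Da Prato and M. R\"ockner. Stochastic Porous Media Equations. Lecture Notes in Math. 2163, Springer, 2016.

\bibitem{BVN} M.-F. Bidaut-V\'eron and Q.-H. Nguyen. Pointwise estimates and existence of solutions of porous medium and $p$-Laplace evolution equations with absorption and measure data. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 16 (2016), 675--705.

\bibitem{BF} H. Brezis and A. Friedman. Nonlinear parabolic equations involving measures as initial conditions. J. Math. Pures Appl. 62 (1983), 73--97.

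\bibitem{CV} E. Chasseigne and J. L. V\'azquez. Sets of admissible initial data for porous-medium equations with absorption. Electron. J. Differ. Equ. Conf. 8 (2002), 53--83.

\bibitem{COW} I. Chevyrev, T. Oh and Y. Wang. Norm inflation for the cubic nonlinear heat equation above the scaling critical regularity. arXiv:2205.14488.

\bibitem{CCT} M. Christ, J. Colliander and T. Tao. Ill-posedness for nonlinear Schr\"odinger and wave equations. arXiv:math/0311048.

\bibitem{CDP} F. Cordoni and L. Di Persio. Optimal control of the FitzHugh--Nagumo stochastic model with nonlinear diffusion. arXiv:1912.00683.

\bibitem{DGT} K. Dareiotis, B. Gess and P. Tsatsoulis. Ergodicity for stochastic porous media equations. arXiv:1907.04605.

\bibitem{EK} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. Stochastics 20 (1987), 169--219.

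\bibitem{FH} R. FitzHugh. Impulses and physiological states in theoretical models of nerve membrane. Biophys. J. 1 (1961), 445--466.

\bibitem{JM} J. Jacod and J. M\'emin. Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e. S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981, 529--546.

\bibitem{KMMS} O. Kapustyan, O. Martynyuk, O. Misiats and O. Stanzhytskyi. On the optimal control problem of stochastic semilinear partial differential equations with non-globally Lipschitz coefficients. arXiv:2608.23985.

\bibitem{LR} W. Liu and M. R\"ockner. Stochastic Partial Differential Equations: An Introduction. Universitext, Springer, 2015.

\bibitem{Nag} J. Nagumo, S. Arimoto and S. Yoshizawa. An active pulse transmission line simulating nerve axon. Proc. IRE 50 (1962), 2061--2070.

\bibitem{RSZ} M. R\"ockner, S. Shang and T. Zhang. Well-posedness of stochastic partial differential equations with fully local monotone coefficients. Math. Ann. 390 (2024), 3419--3469.

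\bibitem{AC} The stochastic porous medium Allen--Cahn equation. Preprint, arXiv:2612.33668 (2026).

\bibitem{Val} M. Valadier. Young measures. In Methods of Nonconvex Analysis, Lecture Notes in Math. 1446, Springer, 1990, 152--188.

\end{thebibliography}
\end{document}
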